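# Averaging Bandwidths Is Rate-Minimax over All Designs for the Epanechnikov Varying-Coefficient Fit, and Selecting One Is Not

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Local linear fits of the varying-coefficient partially linear model are normally studied under regularity conditions on the covariates. We determine their worst-case behavior over all designs with a scalar effect modifier and $r$ varying coefficients, under in-sample squared loss. With the Epanechnikov kernel, the smoother can inflate a squared norm by a factor of exact order $r$ at a fixed bandwidth $h$. The order is $\log r$ at the best bandwidth in $[h,2h]$, and $1+r/J^2$ when $J$ equally spaced bandwidths in that range are averaged. For coefficients of bounded curvature and $2\le r\le n^{4/5}$, averaging about $\sqrt r$ bandwidths attains the minimax rate $(r/n)^{4/5}$. A preassigned bandwidth loses a factor $r^{1/5}$, and even a global bandwidth selected by an oracle loses $(\log r)^{1/5}$. Among log-concave kernels, a single bandwidth gives a dimension-free bound exactly when the tails are exponential. For i.i.d. data with finite second moments, we also obtain a sharp condition for universal consistency with compactly supported kernels, and show that feasible Mallows averaging over model structures has vanishing excess loss per observation.

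**KEYWORDS:** Bandwidth selection; Local linear smoother; Minimax rate; Model averaging; Universal consistency; Varying-coefficient partially linear model

## 1. Introduction

The varying-coefficient partially linear model (VCPLM) lets some regression coefficients change smoothly with an effect modifier and holds the others constant (Hastie and Tibshirani 1993; Li et al. 2002). It is usually fitted by combining local linear smoothing with profile least squares (Fan and Huang 2005). Zhu, Wan, Zhang, and Zou (2019), henceforth ZWZZ, treated the true model as infinite dimensional, averaged such fits with Mallows-type weights, and proved that the result asymptotically matches the best weighted average.

Two features of their analysis prompt this article. Their bound on the operator norm of the smoother is $O_p(\sqrt r)$, where $r$ is the number of varying coefficients, and this factor enters their optimality conditions. They also note that candidates could have different bandwidths, but use a common one in their computations. We show that these points are connected. The factor $\sqrt r$ is unavoidable in the worst case at any one bandwidth, and averaging over bandwidths removes it.

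Much of the theory of model averaging asks how closely estimated weights can match the best weights (Hansen 2007; Bellec 2018; Peng 2026). A prior question is whether averaging can achieve something that selection cannot. For nested linear models the gain is at most a constant factor (Peng and Yang 2022). Cui and Yang (2026) gave conditions on the signal and on non-nested least squares candidates under which the oracle risk improves in order. Our comparison concerns the minimax rate over a smoothness class, and the candidates differ only in bandwidth.

On the smoothing side, Fan (1993) proved the minimax efficiency of local linear regression for regular designs. Stone (1977) and Kohler (2002) obtained universal consistency in fixed dimension for trimmed or constrained local fits. Averaging over window lengths is an established forecasting device (Pesaran and Timmermann 2007). Huang and Chen (2008) instead integrated local fits over their centers, and Jacobsen and Cutkosky (2024) proved design-free regret bounds for exponentially discounted least squares. To our knowledge, the worst-case dependence of the ordinary local linear smoother on $r$ has not been determined.

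For the Epanechnikov kernel, bounded curvature, and $2\le r\le n^{4/5}$, we obtain the following exact orders.

| Bandwidth | Worst-case inflation of a squared norm | Worst-case risk per observation |
|---|---|---|
| Fixed in advance | $r$ | $r^{1/5}(r/n)^{4/5}$ |
| Selected by an oracle | $\log r$ | $(\log r)^{1/5}(r/n)^{4/5}$ |
| Averaged over $J\gtrsim\sqrt r$ values | $1$ | $(r/n)^{4/5}$, the minimax rate |

The oracle chooses from $[h,2h]$ in the middle column and from all positive bandwidths in the last.

Section 2 describes the model and the estimators. Section 3 compares fixing, selecting, and averaging the bandwidth. Section 4 treats consistency and Mallows weights in the infinite-dimensional model. Section 5 concludes, and the Appendix contains the proofs.

## 2. Model Set-Up and Estimation

Write $Y=\mu+\epsilon\in\mathbb R^n$. A candidate VCPLM approximates $\mu$ by
$$X\beta+S_\alpha,\qquad S_\alpha=(z_i^\top\alpha(t_i))_{i\le n},$$
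where $X$ has $k$ columns, $z_i\in\mathbb R^r$, and $t_i\in[0,1]$. Until Section 4 the design is fixed and arbitrary. Ties and collinearity are allowed. For twice continuously differentiable $\alpha$, we measure curvature by
$$\Gamma_i(\alpha)=\sup_t|z_i^\top\alpha''(t)|.$$

**Condition (C.1).** The kernel $K$ is even and log-concave, with $K(0)=1$ and $0<\int K<\infty$.

We say that $K$ has *exponential tails* if $\lim_{u\to\infty}-u^{-1}\log K(u)$ is finite, and *light tails* otherwise. The Laplace and logistic kernels have exponential tails. The Gaussian kernel and compactly supported kernels have light tails. A *beta kernel* is $K(u)=(1-u^2)^g1\{|u|\le1\}$ with integer $g\ge0$. The Epanechnikov kernel used by ZWZZ has $g=1$.

Let $\mathcal V=\{S_\alpha:\alpha\text{ is affine}\}$, a space of dimension at most $2r$. The local linear smoother $A_b$ with bandwidth $b$ takes $(A_bY)_i$ to be the $i$th coordinate of a minimizer of
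$$\sum_{j=1}^nK\{(t_j-t_i)/b\}(y_j-v_j)^2,\qquad v\in\mathcal V.$$
That coordinate is unique even if the minimizer is not. Define
$$\bar A=\bar A_{h,J}=\frac1J\sum_{j=0}^{J-1}A_{h(1+j/J)},\qquad \bar A_{h,\infty}=\frac1h\int_h^{2h}A_b\,db. \tag{1}$$
The profile estimator of $\mu$ is $PY$, where
$$P=\bar A+\hat P(I_n-\bar A) \tag{2}$$
and $\hat P$ is the orthogonal projection onto the columns of $(I_n-\bar A)X$.

*Remark 1.* When $J=1$, (2) is the candidate estimator of ZWZZ. When $k=0$, it is their model average with equal weights on $J$ copies of one model. In general, (2) averages the smoothers before profiling.

Below, $c$ and $C$ are positive constants depending only on $K$ unless stated otherwise, and $\asymp$ denotes two-sided bounds with such constants.

## 3. Fixing, Selecting, and Averaging the Bandwidth

Put $\Lambda(r,J)=1+r/J^2$ for light tails and $\Lambda(r,J)=1$ for exponential tails.

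**Theorem 1.** Let Condition (C.1) hold, $r\ge1$, and $1\le J\le\infty$. Take suprema over all $n$, all designs with $r$ varying covariates, all $h>0$, and all unit vectors $Y$.

(a) $\sup\|\bar A_{h,J}Y\|^2\asymp\Lambda(r,J)$.

(b) $\sup\inf_{h\le b\le2h}\|A_bY\|^2\le C\log(2r)$. For a beta kernel, this supremum is also at least $c\log(2r)$.

Thus a single vector can be strongly inflated at every bandwidth in $[h,2h]$, although the average over those bandwidths has bounded norm.

*Remark 2.* Good global conditioning does not prevent the lower bound in (a). Its design has fewer than $7r$ rows and full column rank. Replicating the rows and transforming the covariates linearly leaves the fits unchanged, and gives $\sum_i z_iz_i^\top=nI_r$ and $\max_i\|z_i\|^2\le7r$.

Let $\mathcal C(n,r)$ consist of all designs with $r$ varying covariates, all means $\mu=S_\alpha$ with $\max_i\Gamma_i(\alpha)\le1$, and all independent centered errors with variances at most one.

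**Theorem 2.** (a) Let Condition (C.1) hold and $h\le1$. Suppose the errors are centered and uncorrelated, with variances at most $\bar\sigma^2$. For every design and every $\mu$,
$$\mathbb E\|PY-\mu\|^2\le C\Lambda(r,J)\inf_{\beta,\alpha}\Big\{\|\mu-X\beta-S_\alpha\|^2+h^4\sum_i\Gamma_i(\alpha)^2\Big\}+C\bar\sigma^2\Big(k+\frac rh\Big). \tag{3}$$

(b) Let $K$ be a beta kernel, $n\ge n_0(K)$, and $2\le r\le n^{4/5}$. With suprema over $\mathcal C(n,r)$,
$$\inf_{\hat\mu}\sup\ n^{-1}\mathbb E\|\hat\mu-\mu\|^2\asymp(r/n)^{4/5}, \tag{4}$$
$$\inf_{h>0}\sup\ n^{-1}\mathbb E\|\bar A_{h,J}Y-\mu\|^2\asymp(1+r/J^2)^{1/5}(r/n)^{4/5}, \tag{5}$$
$$\sup\ n^{-1}\mathbb E\inf_{b>0}\|A_bY-\mu\|^2\asymp(\log r)^{1/5}(r/n)^{4/5}. \tag{6}$$
The infimum in (4) is over all estimators.

The bandwidth in (6) may depend on the data and on the true mean. Hence, as $r\to\infty$, no rule that selects one global bandwidth for a beta kernel attains the minimax rate. This includes cross-validation and every information criterion. By (5), equal weights attain the rate exactly when $J\gtrsim\sqrt r$.

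*Remark 3.* For i.i.d. $N(0,\sigma^2)$ errors with $\sigma$ known, Bellec (2018, Theorem 2.1) gives penalized Mallows weights for any $M$ linear estimators $P_mY$. Their risk exceeds the smallest candidate risk by at most $60\phi^2\sigma^2\log M$, where $\phi=\max\{1,\max_{m,m'}\|P_m-P_{m'}\|/2\}$. When every candidate has $J\ge\sqrt r$, Theorem 1 gives $\phi\le C$. The best bound (3) over $M$ choices of structure and base bandwidth is then attainable at an extra cost $C\sigma^2\log M$.

## 4. Consistency and Asymptotic Optimality

We now consider the infinite-dimensional model.

**Condition (C.2).** The triples $(y_i,u_i,t_i)$ are i.i.d., where $u_i=(u_{i1},u_{i2},\ldots)$ and $t_i\in[0,1]$. The response and each covariate have finite second moments. The mean $\mu_i=\mathbb E(y_i\mid u_i,t_i)$ lies in the $L_2$ closure of the finite sums $\sum_ju_{ij}\alpha_j(t_i)$ with $\alpha_j\in C^2[0,1]$.

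**Condition (C.3).** $p_n\to\infty$, $h_n\to0$, and $p_n/(nh_n)\to0$.

Let $\hat\mu_F=\bar A_{h_n,J_n}Y$ be the fit in which the first $p_n$ covariates all have varying coefficients.

**Theorem 3.** Let Conditions (C.1) and (C.3) hold.

(a) If $\Lambda(p_n,J_n)=O(1)$, then $n^{-1}\mathbb E\|\hat\mu_F-\mu\|^2\to0$ for every distribution satisfying Condition (C.2).

(b) Suppose that $K$ has compact support, $p_n\log p_n=o(n)$, and $\liminf J_n/\sqrt{p_n}=0$. Then there is a distribution satisfying Condition (C.2), with $y_i=\mu_i\in\{0,1\}$, for which $n^{-1}\|\hat\mu_F-\mu\|^2\to\infty$ in probability along a subsequence.

In particular, the single-bandwidth Epanechnikov fit is not universally consistent, however slowly $p_n$ diverges.

Next, let each of the first $p_n$ covariates be omitted, linear, or varying. Take any $M\le3^{p_n}$ of these structures, and let $P_{(m)}$ be the matrix (2) for structure $m$, computed with $(h_n,J_n)$. For $w$ in the unit simplex, put $P(w)=\sum_mw_mP_{(m)}$ and $L_n(w)=\|P(w)Y-\mu\|^2$. Following ZWZZ, let $\tilde w$ minimize
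$$\hat C_n(w)=\|Y-P(w)Y\|^2+2\operatorname{tr}\{P(w)\hat\Omega\},$$
where we take $\hat\Omega=\operatorname{diag}\{(y_i-\hat\mu_{F,i})^2\}$.

**Theorem 4.** If Conditions (C.1)–(C.3) hold and $\Lambda(p_n,J_n)=O(1)$, then
$$L_n(\tilde w)=\inf_wL_n(w)+o_p(n).$$
Hence $L_n(\tilde w)/\inf_wL_n(w)\to1$ in probability whenever $n/\inf_wL_n(w)=O_p(1)$. If the all-varying structure is a candidate, then $L_n(\tilde w)=o_p(n)$.

*Remark 4.* Theorem 4 needs no design density, eigenvalue bound, or leverage condition, and it permits arbitrary heteroscedasticity. At $h_n\asymp n^{-1/5}$ it allows $o(n^{4/5})$ varying coefficients, where Condition (C.8) of ZWZZ allows $O(n^{1/5})$. It is a statement on the scale $n$, so it does not replace their ratio result when the oracle loss is $o(n)$.

## 5. Concluding Remarks

Over arbitrary designs, averaging Epanechnikov fits across bandwidths attains a rate that no choice of one global bandwidth attains. A kernel with exponential tails is a second remedy.

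The lower bounds concern the local linear family, and use specially constructed designs whose local Gram matrices change quickly with $t$. They do not predict a loss for locally regular designs, and they do not apply to series least squares. Observation-specific bandwidths, vector effect modifiers, and generalized VCPLMs are not covered.

## Appendix: Proofs

### A.1 Preliminary Results

Rescaling $K$ only changes the unit of bandwidth. Also, $A_b$ is unchanged when the $t_i$ are translated, or are rescaled together with $b$. In this subsection we therefore take $h=1$ and allow any real $t_i$. Except in Lemma A.4(b), we scale $K$ so that $K(1)\ge e^{-1}$. The symbol $\preceq$ denotes the positive semidefinite order.

Let $W_{t,b}=\operatorname{diag}[K\{(t_j-t)/b\}]$, and define the symmetric matrix $Q_{t,b}$ by
$$Y^\top Q_{t,b}Y=\min_{v\in\mathcal V}(Y-v)^\top W_{t,b}(Y-v).$$
This is a shorted operator in the sense of Anderson and Trapp (1975). Put $R_{t,b}=bQ_{t,b}$ and $R_{t,0}=0$.

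**Lemma A.1.** We have $0\preceq Q_{t,b}\preceq W_{t,b}$, and $Q_{t,b}$ is nondecreasing in $b$. Moreover,
$$(Y-A_bY)_i=(Q_{t_i,b}Y)_i, \tag{A.1}$$
$$R_{t,b}\preceq R_{t',b'}\quad\text{if }|t-t'|\le b'-b. \tag{A.2}$$

*Proof.* The defining minimum is monotone and positively homogeneous in the weights, which gives the first assertions. If $\hat v$ is a minimizer, then $Q_{t,b}Y=W_{t,b}(Y-\hat v)$. This gives (A.1), because $K(0)=1$.

For (A.2), let $\lambda=b/b'\in(0,1)$ and write
$$\frac{s-t'}{b'}=\lambda\frac{s-t}b+(1-\lambda)\frac{t-t'}{b'-b}.$$
By log-concavity,
$$K\{(s-t')/b'\}\ge K\{(s-t)/b\}^\lambda e^{\lambda-1}\ge\lambda K\{(s-t)/b\}.$$
Thus $bW_{t,b}\preceq b'W_{t',b'}$. ∎

**Lemma A.2.** Let $T$ be an interval of length $\delta$ and let $D\succeq0$. Suppose that symmetric matrices $B_t$ satisfy $-D\preceq B_t\preceq D$ and $B_{t'}-B_t\preceq\kappa\delta^{-1}|t-t'|D$ for all $t,t'\in T$. Then
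$$\sum_{i:t_i\in T}(B_{t_i}Y)_i^2\le(1+\kappa)^2\|D\|\,Y^\top DY.$$

*Proof.* If $-D\preceq B\preceq D$, then $|x^\top BY|^2\le(x^\top Dx)(Y^\top DY)$. Hence $\|BY\|\le a$, where $a^2=\|D\|Y^\top DY$. The curve $f(t)=B_tY$ therefore has norm at most $a$ and Lipschitz constant at most $\kappa a/\delta$. Apply Minkowski's inequality to
$$|f_i(t_i)|\le\int_T\{\delta^{-1}|f_i(t)|+|f_i'(t)|\}\,dt. \qquad ∎$$

Partition the line into cells $T$ of length one, and set
$$D_T=\operatorname{diag}[K\{\operatorname{dist}(t_j,T)/4\}],\qquad s_T(Y)=\min_{v\in\mathcal V}(Y-v)^\top D_T(Y-v).$$
Then $W_{t,b}\preceq D_T\preceq I_n$ for $b\le4$ and $t$ in the closure of $T$. An integrable log-concave function decays at least exponentially. Therefore
$$\sum_TD_T\preceq CI_n,\qquad\sum_Ts_T(S_\alpha)\le C\sum_i\Gamma_i(\alpha)^2. \tag{A.3}$$
The second bound follows by taking $v$ from the linear Taylor expansion of $\alpha$ in each cell. Only cells containing observations are counted.

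**Lemma A.3.** For every cell $T$, with sums over $\{i:t_i\in T\}$,
$$\sum_i\sum_{j=1}^n(A_b)_{ij}^2\le\sum_i(A_b)_{ii}\le2er\quad(b\ge1), \tag{A.4}$$
$$\sum_i(Y-\bar AY)_i^2\le C\Lambda(r,J)\,s_T(Y), \tag{A.5}$$
$$\int_1^2\sum_i(Y-A_bY)_i^2\,db\le C\log(2r)\,s_T(Y). \tag{A.6}$$

*Proof.* Let $d_j^\top$ be the rows of a basis matrix of $\mathcal V$. With $W=W_{t_i,b}$ and $F=\sum_jW_{jj}d_jd_j^\top$, we have $(A_b)_{ij}=d_i^\top F^+d_jW_{jj}$. Since $W_{jj}^2\le W_{jj}$, it follows that $\sum_j(A_b)_{ij}^2\le(A_b)_{ii}$.

Also $(A_b)_{ii}=\sup_{v\in\mathcal V}v_i^2/(v^\top Wv)$, and $W_{jj}\ge e^{-1}$ for $t_j\in T$. So $(A_b)_{ii}$ is at most $e$ times the ordinary least squares leverage of observation $i$ within $T$. Those leverages sum to at most $2r$, proving (A.4).

Because $A_bv=v$ for $v\in\mathcal V$, it suffices to prove the other bounds with $a^2=Y^\top D_TY$ in place of $s_T(Y)$.

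*Exponential tails.* Here $\log K$ is Lipschitz, so $W_{t',b}\preceq e^{C|t-t'|}W_{t,b}$ for $b\ge1$. Hence $Q_{t',b}-Q_{t,b}\preceq C|t-t'|D_T$ on $T$ for $1\le b\le2$. Lemma A.2 and (A.1) give (A.5).

*The continuous average.* Let $B_t=\int_1^2Q_{t,b}\,db$ and $\eta=|t-t'|\le1$. By (A.2), $Q_{t',b}\preceq Q_{t,b+\eta}+\eta D_T$. Integration gives
$$B_{t'}\preceq\int_{1+\eta}^{2+\eta}Q_{t,b}\,db+\eta D_T\preceq B_t+2\eta D_T.$$
Writing $f_i(b)=(Y-A_bY)_i$, Lemma A.2 yields
$$\sum_i\Big(\int_1^2f_i\Big)^2\le9a^2. \tag{A.7}$$

*Finite $J$.* The increments of $b\mapsto Q_{t_i,b}$ are positive semidefinite. Apply Cauchy–Schwarz to each increment and then across increments. Since $(Q_{t_i,b})_{ii}=1-(A_b)_{ii}\le1$, the total variation on $[1,2]$ satisfies
$$\operatorname{TV}(f_i)^2\le(Q_{t_i,2}-Q_{t_i,1})_{ii}\;Y^\top(Q_{t_i,2}-Q_{t_i,1})Y\le(A_1)_{ii}\,a^2. \tag{A.8}$$
The Riemann sum in (1) differs from $\int_1^2f_i$ by at most $\operatorname{TV}(f_i)/J$. Now (A.4), (A.7), and (A.8) give (A.5).

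*Proof of (A.6).* Expand $g_i(b)=bf_i(b)=(R_{t_i,b}Y)_i$ in the Haar basis of $[1,2]$. Fix a dyadic length $\delta\le1$, a dyadic interval $\Delta=[\beta,\beta+\delta]\subset[1,2]$, and one of the $1/\delta$ equal subintervals $T'$ of $T$. Let $\tau$ be the left endpoint of $T'$. By (A.2),
$$R_{\tau,\beta-\delta}\preceq R_{t,b}\preceq R_{\tau,\beta+3\delta}\qquad(t\in T',\ \beta\le b\le\beta+2\delta).$$
Put $D=R_{\tau,\beta+3\delta}-R_{\tau,\beta-\delta}$, so that $\|D\|\le4$. For $[b_1,b_2]\subset\Delta$ and $t,t'\in T'$ with $\eta=|t-t'|$, (A.2) gives
$$\int_{b_1}^{b_2}(R_{t',b}-R_{t,b})\,db\preceq\int_{b_2}^{b_2+\eta}R_{t,b}\,db-\int_{b_1}^{b_1+\eta}R_{t,b}\,db\preceq\eta D.$$

Let $B_t$ be the mean of $R_{t,b}$ over the right half of $\Delta$ minus its mean over the left half. Lemma A.2 applies with $\kappa=4$. The Haar coefficient of $g_i$ on $\Delta$ is $\pm\frac12\sqrt\delta\,(B_{t_i}Y)_i$, so its squares sum over $t_i\in T'$ to at most $25\delta\,Y^\top DY$.

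As $\Delta$ varies, the matrices $D$ telescope to at most $4R_{\tau,4}\preceq16D_T$. Summing also over $T'$, each Haar level contributes at most $400a^2$. The same argument with $\delta=1$ and $B_t=\int_1^2R_{t,b}\,db$ bounds the constant term by $Ca^2$.

A level also contributes at most $\delta\sum_i\operatorname{TV}(g_i)^2$. Since $\operatorname{TV}(g_i)\le3\operatorname{TV}(f_i)+|\int f_i|$, this is at most $Cr\delta a^2$. Summing $C\min(1,r\delta)a^2$ over dyadic $\delta$, and using $|f_i|\le|g_i|$, proves (A.6). ∎

**Lemma A.4.** (a) Let $K$ have light tails, $G\ge1$, and $J<\infty$. There is a design with $G+1$ covariates and $7G$ rows, and a binary $Y$ with $\|Y\|^2=G$, such that $(\bar AY)_i\ge c\sqrt G/J$ at $G$ rows having $y_i=0$. This remains true if the rows receive multiplicities within a factor two of a common value.

(b) Let $K$ be a beta kernel, let $N$ be large, and put $G=N^3$. There is a design with at most $2G^3$ covariates and $CG^3$ rows, and a binary $Y$ with $\|Y\|^2=G^3$, such that
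$$\sum_{i:y_i=0}(A_bY)_i^2\ge cG^3\log N\qquad\text{for every }b\in[1,2].$$

In both cases $Y=S_\alpha$ with $\Gamma_i(\alpha)\le32$. If $K$ has compact support, then $|t_i|\le C$.

*Proof.* Both designs use one template. Fix sites $\tau_1,\ldots,\tau_G\in(0,1/4]$. There are $H$ *source* covariates indexed by $m$, and $HG$ *switch* covariates indexed by $(m,j)$. Unspecified covariate values and responses are zero. The rows are of three kinds.

1. For each $m$, take $G$ copies of three rows at $t=-1/4,0,1/4$, with responses $0,1,0$. Source $m$ equals one in all three rows. In the middle row, all switches $(m,j)$ also equal one.
2. For each switch, take one row at $t=-1/2$ in which that switch equals a large number $B$.
3. Take further rows at positions $x\ne-1/2$, with switch values $\sqrt G\,a_{mj}/(1+2x)$. We say that such a row *carries* the linear form $\sum a_{mj}\theta_{mj}$.

Source coefficients $1-16t^2$ and zero switch coefficients give $Y=S_\alpha$, with $\Gamma_i(\alpha)\le32$ and $\|Y\|^2=HG$.

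Consider the local fit at a site $t$, with $b\in[1,2]$. Rows of the first two kinds have weight at least $K(3/4)>0$. As $B\to\infty$, the fitted values at the site converge to those of the constrained fit in which every switch line vanishes at $-1/2$.

To see this, note that the minimized criterion is bounded, so each switch line is $O(1/B)$ at $-1/2$. Subtracting these values gives a constrained fit whose criterion is within $O(1/B)$ of the constrained minimum. By Pythagoras' theorem, its fitted values at the site are within $O(B^{-1/2})$ of the constrained optimum. This is uniform in $b$ and in row weights lying in $[1/2,2]$. We may therefore work with the constrained fit and choose $B$ last.

The constrained switch lines are $x\mapsto\theta_{mj}(1+2x)$. Put $\Theta_m=\sum_j\theta_{mj}$. After minimizing over the source lines and dividing by $G$, the criterion becomes
$$\gamma_0\sum_m(1-\Theta_m)^2+\sum_{\text{rows of kind 3}}K\{(x-t)/b\}\,(\text{carried form})^2. \tag{A.9}$$
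Here $\gamma_0^{-1}=k_0^{-1}+(k_-^{-1}+k_+^{-1})/4$, where $k_-,k_0,k_+$ are the weights of the three source positions. Thus $\gamma_0\asymp1$. The fitted value at a row of the third kind is $\sqrt G$ times its form.

*Part (a).* Take $H=1$, $\delta=1/(4G)$, and $\tau_j=j\delta$. Since the tails are light, some $u\ge1$ satisfies $K(u)>0$ and $K(u+\delta)\le K(u)/G$. For each $j$, place a *target* row carrying $\theta_j$ at $\tau_j$. Place two *guard* rows carrying $\{G/K(u)\}^{1/2}\theta_j$ at $\tau_j\pm(u+\delta)$.

Then (A.9) is $\gamma_0(1-\sum_j\theta_j)^2+\sum_jq_j\theta_j^2$ with all $q_j>0$. Its minimizer is
$$\theta_l=\frac{q_l^{-1}}{\gamma_0^{-1}+\sum_jq_j^{-1}},$$
which is nonnegative at every bandwidth.

At $t=\tau_l$ and $b=1$, we have $1\le q_l\le3$. For $j\ne l$, one guard of switch $j$ is within distance $u$, so $q_j\ge G$. Hence $\theta_l\ge c$ at this bandwidth, and the averaged fit at target $l$ is at least $c\sqrt G/J$. Row weights in $[1/2,2]$ change only the constants.

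*Part (b).* The sources will be indexed by lines $\ell_m(t)=s+\omega t$, with $(s,\omega)\in[3/4,11/4]\times[0,1]$. The idea is borrowed from Plancherel's formula for the Radon transform. For $t\in[1/8,1/4]$ and $\xi=1,\ldots,N$, define
$$(\mathcal U\phi)(t,\xi)=\frac{\sqrt\xi}2\iint\phi(s,\omega)e^{\pi\mathrm i\xi(s+\omega t)}\,ds\,d\omega.$$
Give $(s,\omega)$ and $t$ their uniform probability measures, and $\xi$ counting measure. Let $\hat\phi(\xi,\omega)=\frac12\int\phi\, e^{\pi\mathrm i\xi s}ds$. Plancherel's theorem in $t$ and Bessel's inequality in $s$ give
$$\|\mathcal U\phi\|^2\le16\sum_\xi\int_0^1|\hat\phi(\xi,\omega)|^2d\omega\le16\|\phi\|^2.$$

For $\phi_{t,b}=1\{s+\omega t>b\}$ with $b\in[1,2]$, direct integration gives
$$(\mathcal U\phi_{t,b})(t,\xi)=\frac1{2\pi\mathrm i\sqrt\xi}\Big\{\int_0^1e^{\pi\mathrm i\xi(11/4+\omega t)}d\omega-e^{\pi\mathrm i\xi b}\Big\}.$$
The integral has modulus at most $2/(\pi\xi t)$. Therefore
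$$|(\mathcal U\phi_{t,b})(t,\xi)|\ge(4\pi\sqrt\xi)^{-1}\qquad(\xi\ge11). \tag{A.10}$$

Now replace each of $s,\omega,t$ by the midpoints of $G$ equal subintervals. This gives $H=G^2$ lines and $G$ sites. Let $U$ be the real matrix whose rows are the real and imaginary parts of
$$\big\{(GH)^{-1/2}\sqrt\xi\,e^{\pi\mathrm i\xi\ell_m(\tau_j)}\big\}_{m\le H},\qquad j\le G,\ \xi\le N.$$
Discretization changes the kernel of $\mathcal U$ by $O(\xi^{3/2}/G)$, and hence changes the operator by $O(N^2/G)$ in Hilbert–Schmidt norm. So $\|U\|\le5$ for large $N$. Let $U_j$ be the block of rows belonging to site $j$. We use three groups of rows of the third kind.

First, at $\tau_j$ place target rows carrying the coordinates of $U_j\Theta$.

Second, fix distinct nodes $x_0,\ldots,x_{2g}\in[0,1/4]$, with Lagrange polynomials $\lambda_a$. For a large constant $C_0$,
$$F_a=C_0I_H-\sum_j\lambda_a(\tau_j)U_j^\top U_j\succeq0.$$
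At $x_a$ place rows carrying the coordinates of $F_a^{1/2}\Theta$. On $[0,1/4]$, the weight $K\{(x-t)/b\}$ is a polynomial in $x$ of degree $2g$. By Lagrange interpolation, the first two groups together contribute exactly $\gamma_1\|\Theta\|^2$ to (A.9), where
$$\gamma_1=C_0\sum_aK\{(x_a-t)/b\}\asymp1.$$

Third, place guards carrying $B'\theta_{mj}$ at $\tau_j\pm\ell_m(\tau_j)$. These positions differ from $-1/2$, because $\ell_m(\tau_j)>3/4$.

The criterion now separates over $m$. If the guards contribute $\sum_jq_{mj}\theta_{mj}^2$, the minimizer has
$$\Theta_m=\frac{\gamma_0}{\gamma_0+\gamma_1+q_m},\qquad q_m=\Big(\sum_jq_{mj}^{-1}\Big)^{-1},$$
with $q_m=0$ if some $q_{mj}=0$. At $t=\tau_l$ there are three cases.

- If $\ell_m(t)>b$, both guards of $(m,l)$ lie outside the window, so $q_m=0$.
- If $\ell_m(t)\le b-1/G$, each switch $(m,j)$ has a guard at distance $\ell_m(\tau_j)-|\tau_j-t|\le\ell_m(t)$. That guard has weight at least $K\{1-1/(2G)\}>0$. So $q_m\ge G$ once $B'$ is large.
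- The remaining lines form a fraction at most $1/G$ of all lines.

Thus $\Theta_m$ differs from $\gamma_0(\gamma_0+\gamma_1)^{-1}1\{\ell_m(t)>b\}$ by $O(1/G)$ in mean absolute value. This error and the discretization together perturb the quantity in (A.10) by $O(\xi^{3/2}/G)=o(\xi^{-1/2})$, uniformly in $b$, the site, and $\xi\le N$.

For $\xi\ge11$, the two targets indexed by $(l,\xi)$ therefore have squared fitted values summing to at least $cH/\xi$. Summing over $l$ and $\xi$ gives $cGH\log N$. ∎

### A.2 Proof of Theorem 1

For the upper bounds, sum (A.5) or (A.6) over the cells and use the first part of (A.3).

Both suprema are at least one, because $A_bv=v$ on $\mathcal V$. The remaining lower bounds follow from Lemma A.4(a) with $G=r-1$, and from Lemma A.4(b) with $N=\lfloor(r/2)^{1/9}\rfloor$ for large $r$. Unused covariates are set to zero, and each design is rescaled into $[0,1]$ together with $h$. ∎

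### A.3 Proof of Theorem 2

*Part (a).* In the original units, at most $C/h$ cells contain observations. By (A.4), $\|\bar A\|_F^2\le Cr/h$. Since $P=(I_n-\hat P)\bar A+\hat P$,
$$\|P\|_F^2\le C(k+r/h). \tag{A.11}$$
This bounds the variance. For the bias, (2) gives, for all $\beta$ and $\alpha$,
$$\|(I_n-P)\mu\|\le\|(I_n-\bar A)(\mu-X\beta-S_\alpha)\|+\|(I_n-\bar A)S_\alpha\|.$$
Apply (A.5) and (A.3), noting that rescaling to $h=1$ multiplies $\Gamma_i$ by $h^2$. This proves (3).

*Upper bounds in (b).* Choosing $h=\{r/(n\Lambda)\}^{1/5}$ in (3) gives (5), and $J=\infty$ then gives (4). By (A.3), (A.4), and (A.6), the risk of $A_b$ averaged over $b\in[h,2h]$ is at most $C\{nh^4\log(2r)+r/h\}$. Optimizing $h$ gives (6).

*Lower bound in (4).* Let $h=(r/n)^{1/5}$ and use $r$ group indicators. Observe each group $\lfloor h^{-4}\rfloor$ times at each of $\lfloor1/h\rfloor$ positions spaced $h$ apart, with standard normal errors. For small $c$, any pattern of values $\pm ch^2$ at these positions can be interpolated with curvature at most one.

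Put independent uniform signs on the values. Each sign is observed with bounded signal-to-noise ratio, so the Bayes risk is at least $c'h^4$ per row. A fixed fraction of the $n$ rows is used, which proves (4). Here and below, unused rows are zero.

*Lower bounds in (5) and (6).* Write $\lambda=1+r/J^2$ for (5) and $\lambda=\log(2r)$ for (6). Put
$$h_0=\{r/(n\lambda)\}^{1/5},\qquad\rho=\lambda h_0^4=r/(nh_0)\le2.$$
We need a loss of at least $cn\rho$. Designs on disjoint rows and disjoint covariates can be combined without changing their fits. We use three components.

(i) Observe each of $\lfloor r/2\rfloor$ group indicators once at each multiple of $3h_0$ in $[0,1]$, keeping at most $n/3$ rows. Take mean zero and random sign errors. Every bandwidth $b\le2h_0$ interpolates these rows, so the loss is at least $cn\rho$.

(ii) Observe one indicator $\lfloor n/9\rfloor$ times at each of $0,a,2a$, where $a\le1/2$. Take the coefficient $t^2/2$ and no noise. For every $b\ge3a$, all kernel weights are at least $c$, and the fit at $a$ exceeds the truth by at least $ca^2$. Any such bandwidth, or any average of such bandwidths, has loss at least $cna^4$.

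(iii) Take a design from Lemma A.4, rescale its positions by $h\le c_0$, and translate it into $[0,1]$. Multiply its response by $h^2/32$ and add no noise. The curvature is then at most one. Replicate the rows equally to a total of $n'$. In case (a), $\bar A_{h,J}$ has loss at least $cn'h^4G/J^2$. In case (b), every $A_b$ with $h\le b\le2h$ has loss at least $cn'h^4\log N$.

For (5), fix $h$. If $h\le h_0$, use (i). If $h_0<h\le c_0$, use the worse of (ii) with $a=h/3$ and, when $J<\infty$, (iii)(a) with $G=r-1$ and $n'\asymp n$. The loss is at least $cn\lambda h^4\ge cn\rho$. If $h>c_0$, use (ii) with $a=c_0/3$.

For (6), one design must serve for all $b$. Note that $\rho\to0$ uniformly over $r\le n^{4/5}$. If $r$ is below a large constant, combine (i) and (ii) with $a=h_0/3$.

Otherwise, combine (i) and (ii) with $a=\rho^{1/4}$. These cover $b\le h_0$ and $b\ge3a$. For each $j\ge0$ with $2^jh_0\le3a$, add a copy of (iii)(b) with
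$$h=2^jh_0,\qquad N=\lfloor(\sqrt r/2)^{1/9}\rfloor,\qquad2^{-j}n/12\le n'\le2^{-j}n/6.$$
There are $O(\log\lambda)$ copies, each with at most $\sqrt r$ covariates. The combined design therefore uses at most $r$ covariates and $n$ rows. For $b\in[2^jh_0,2^{j+1}h_0]$, its loss is at least $c\,2^{-j}n\,(2^jh_0)^4\lambda\ge cn\rho$. Hence $\inf_b\|A_bY-\mu\|^2\ge cn\rho$ with probability one. ∎

### A.4 Proof of Theorem 3

*Part (a).* Fix $\eta\in(0,1)$. Write $\mu=\mu'+\mu''$, where $\mu'$ is a finite sum as in Condition (C.2) and $\mathbb E(\mu_i'')^2\le\eta^2$. By truncation and conditional centering, write $\epsilon=\epsilon'+\epsilon''$ with
$$\mathbb E(\epsilon_i'\mid u_i,t_i)=0,\qquad|\epsilon_i'|\le B,\qquad\mathbb E(\epsilon_i'')^2\le\eta^2. \tag{A.12}$$
For large $n$, the first $p_n$ covariates include all those in $\mu'$, whose squared curvature has finite expectation. Apply (3) conditionally to $\mu'+\epsilon'$, and Theorem 1 to the remainders. This gives
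$$n^{-1}\mathbb E\|\hat\mu_F-\mu\|^2\le C'\eta^2+O(h_n^4)+O\{B^2p_n/(nh_n)\},$$
where $C'$ does not depend on $\eta$. Let $n\to\infty$ and then $\eta\to0$.

*Part (b).* We mix components $l=1,2,\ldots$ with probabilities $2^{-l}$. Choose increasing $n_l$ so that $p_{n_l}\ge2p_{n_{l-1}}$ and $p_{n_l}/J_{n_l}^2\ge8^l$.

Component $l$ is uniform on the rows of Lemma A.4(a), with $G=\lfloor p_{n_l}/2\rfloor-1$ and $J=J_{n_l}$. Its positions are rescaled by $h_{n_l}$ and translated into $[0,1]$, which is possible for large $n_l$. Its covariates occupy indices in $(p_{n_l}/2,p_{n_l}]$, and all others are zero. Each covariate is bounded. The binary response is the $L_2$-convergent sum of the source terms of the components, so Condition (C.2) holds.

Since $p_n\log p_n=o(n)$, Chernoff's inequality and a union bound let us take $n_l$ large enough for the following to hold with probability at least $1-1/l$: each of the $7G$ rows occurs between one half and twice its expected number of times.

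The components use disjoint covariates, so their fits do not interact. On this event, Lemma A.4(a) gives
$$n_l^{-1}\|\hat\mu_F-\mu\|^2\ge c\,2^{-l}G/J_{n_l}^2\ge c'4^l. \qquad ∎$$

### A.5 Proof of Theorem 4

Constants here may also depend on $\sup_n\Lambda(p_n,J_n)$ and $\mathbb Ey_i^2$. The difference $\hat C_n(w)-L_n(w)-\|\epsilon\|^2$ equals $2\sum_mw_m\Xi_m$, where
$$\Xi_m=\epsilon^\top(I_n-P_{(m)})\mu-\epsilon^\top P_{(m)}\epsilon+\operatorname{tr}(P_{(m)}\hat\Omega).$$
It suffices to prove $\mathbb E\max_m|\Xi_m|=o(n)$. For every realized design, Theorem 1 and (A.11) give
$$\|P_{(m)}\|\le C,\qquad\|P_{(m)}\|_F^2\le Cp_n/h_n=o(n).$$
Also $\log(2M)\le Cp_n=o(n)$.

Use the decomposition (A.12). Replacing $\epsilon$ by $\epsilon'$ in the first two terms of $\Xi_m$ changes their expected maximum by at most $C\eta n$. Conditionally on the design, apply Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1), each with a union bound. They give
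$$\mathbb E\max_m|\epsilon'^\top(I_n-P_{(m)})\mu|\le CB\sqrt{np_n},\qquad\mathbb E\max_m\|P_{(m)}\epsilon'\|^2\le CB^2(p_n/h_n+p_n).$$
Since $\|\epsilon'\|\le B\sqrt n$, both truncated terms have expected maximum $o(n)$.

Finally, $Y-\hat\mu_F=\epsilon'+\epsilon''+(\mu-\hat\mu_F)$. Hence
$$|\operatorname{tr}(P_{(m)}\hat\Omega)|\le3B^2\sqrt n\,\|P_{(m)}\|_F+C\|\epsilon''\|^2+C\|\hat\mu_F-\mu\|^2.$$
By Theorem 3(a), the expected maximum of the right side is at most $C\eta^2n+o(n)$. Letting $\eta\to0$ proves the first assertion. The ratio statement follows by division, and the last statement follows from Theorem 3(a). ∎

## References

Anderson, W. N., and Trapp, G. E. (1975), "Shorted Operators II," *SIAM Journal on Applied Mathematics*, 28, 60–71.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *Annals of Statistics*, 46, 30–59.

Cui, B., and Yang, Y. (2026), "Non-Nested Least-Squares Model Averaging: Oracle Improvement and Adaptive Candidate Model Construction," arXiv:2611.40981.

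Fan, J. (1993), "Local Linear Regression Smoothers and Their Minimax Efficiencies," *Annals of Statistics*, 21, 196–216.

Fan, J., and Huang, T. (2005), "Profile Likelihood Inferences on Semiparametric Varying-Coefficient Partially Linear Models," *Bernoulli*, 11, 1031–1057.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Hastie, T., and Tibshirani, R. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society, Series B*, 55, 757–796.

Huang, L.-S., and Chen, J. (2008), "Analysis of Variance, Coefficient of Determination and F-Test for Local Polynomial Regression," *Annals of Statistics*, 36, 2085–2109.

Jacobsen, A., and Cutkosky, A. (2024), "Online Linear Regression in Dynamic Environments via Discounting," in *Proceedings of the 41st International Conference on Machine Learning*.

Kohler, M. (2002), "Universal Consistency of Local Polynomial Kernel Regression Estimates," *Annals of the Institute of Statistical Mathematics*, 54, 879–899.

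Li, Q., Huang, C. J., Li, D., and Fu, T. T. (2002), "Semiparametric Smooth Coefficient Models," *Journal of Business & Economic Statistics*, 20, 412–422.

Peng, J. (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Peng, J., and Yang, Y. (2022), "On Improvability of Model Selection by Model Averaging," *Journal of Econometrics*, 229, 246–262.

Pesaran, M. H., and Timmermann, A. (2007), "Selection of Estimation Window in the Presence of Breaks," *Journal of Econometrics*, 137, 134–161.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Stone, C. J. (1977), "Consistent Nonparametric Regression," *Annals of Statistics*, 5, 595–620.

Zhu, R., Wan, A. T. K., Zhang, X., and Zou, G. (2019), "A Mallows-Type Model Averaging Estimator for the Varying-Coefficient Partially Linear Model," *Journal of the American Statistical Association*, 114, 882–892.
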